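\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\odd}{\mathrm{odd}}

\begin{document}
\title{Distributed Maximal Matching and Locally Optimal Backup Placement
in $O(\log^* n)$ Rounds\\ for Graphs of Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph has neighborhood independence at most $c$ if no vertex has $c+1$ pairwise non-adjacent neighbors. Barenboim and Oren \cite{BO} showed that in such a graph one round suffices for every vertex to choose a backup neighbor, with no vertex chosen more than $c$ times. For constant $c$ they derived a $(2+\epsilon)$-approximation of maximum matching in $O(\log^* n)$ rounds. The ratio was later reduced to $1+\epsilon$ using randomization \cite{MS}. Neither matching is guaranteed to be maximal. For maximal matching in these graphs, the best bound we are aware of is $O(\log\Delta+\log^* n)$, where $\Delta$ is the maximum degree.

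We remove the dependence on $\Delta$. For all constants $c$ and $\epsilon>0$, we give a deterministic algorithm in the LOCAL model that runs in $O(\log^* n)$ rounds and outputs a matching that is both \emph{maximal} and a $(1+\epsilon)$-approximation. For $c\ge2$ this running time is asymptotically optimal, even among randomized algorithms. Within the same time we compute a backup placement that has load at most $c$ and is also \emph{locally optimal}: no vertex gains by switching to another neighbor. Both algorithms have self-stabilizing versions for synchronous networks, with stabilization time $O(\log^* n)$. The algorithms use messages of unbounded size, and the factor multiplying $\log^* n$ depends on $c$ as $2^{c^{O(c)}}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf Background:} A \emph{backup placement} in a graph $G=(V,E)$ without isolated vertices assigns to each vertex $v$ a neighbor $\pi(v)$, at which $v$ stores a copy of its data. The \emph{load} $L(u)$ of a vertex $u$ is the number of copies that it stores. Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{HKPR} initiated the distributed study of placements with small loads, and Assadi, Bernstein and Langley \cite{ABL} improved their results for general graphs. The problem is a relative of matching, since a perfect matching gives a placement in which every load is $1$.

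We work in the LOCAL model. The $n$ vertices of $G$ are processors with distinct IDs from $\{1,\dots,N\}$, where $N=n^{O(1)}$ is known to all of them. They communicate over the edges in synchronous rounds, and only the number of rounds is counted. We write $\Delta$ for the maximum degree and $\Gamma(v)$ for the set of neighbors of $v$. Also, $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $\Gamma[Z]=\bigcup_{z\in Z}\Gamma[z]$. Throughout the paper, $c\ge 2$ is a known upper bound on the \emph{neighborhood independence} of $G$, which is the largest size of an independent set inside a set $\Gamma(v)$.

Barenboim and Oren \cite{BO} analyzed the one-round rule \emph{next-modulo}, by which a vertex chooses its first neighbor after itself in the cyclic order of IDs. They proved that all resulting loads are at most $c$ \cite[Theorem 2.1]{BO}. By repeatedly matching along the chosen edges, they obtained a $(2+\epsilon)$-approximate maximum matching in $O(\log^* n)$ rounds, for constant $c$ and $\epsilon$ \cite[Theorems 3.3 and 3.4]{BO}. The rule was extended to several backups per vertex in \cite{OB}. Milenkovi\'c and Solomon \cite{MS} used a random sparsifier to reach the ratio $1+\epsilon$ within the same time.

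The matching algorithm of \cite{BO} is a maximal matching algorithm that is stopped early. Each iteration disposes of a constant fraction of the vertices, so its analysis needs $\Theta(\log n)$ iterations to reach maximality. To our knowledge, the best bound for maximal matching in this family is $O(\log\Delta+\log^* n)$. It comes from the work of Barenboim and Maimon on graphs of bounded diversity \cite{BM}, and is quoted in \cite{BO} for bounded neighborhood independence. Time $O(\log^* n)$ is known for graphs of bounded growth \cite{SW}, a smaller family that does not contain all line graphs. In general graphs, deterministic algorithms need $\Omega(\min\{\Delta,\log n/\log\log n\})$ rounds \cite{BBHORS}, and a recent preprint achieves nearly logarithmic time \cite{NearLog}.

{\bf Our Results:} Our main result is that, for every constant $c$, a maximal matching can be computed deterministically in $O(\log^* n)$ rounds, whatever the degrees are (Theorem~\ref{thm:mm}). For every constant $\epsilon>0$, the matching can also be made a $(1+\epsilon)$-approximation (Theorem~\ref{thm:approx}). Relative to \cite{BO}, this adds maximality and lowers the ratio. Relative to \cite{MS}, it adds maximality and removes the randomness. The time is optimal up to a constant factor, because maximal matching takes $\Omega(\log^* n)$ rounds on cycles, even with randomization \cite{Linial,Naor}.

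We also strengthen the guarantee on the placement, at the price of $O(\log^* n)$ rounds instead of one. A placement is \emph{locally optimal} if $L(\pi(v))\le L(u)+1$ for every vertex $v$ and every $u\in\Gamma(v)$. Such assignments were studied in general graphs in \cite{CHSW,BKRSU}, where the running times are polynomial in the degrees. For constant $c$ we compute, in $O(\log^* n)$ rounds, a locally optimal placement with all loads at most $c$ (Theorems~\ref{thm:bp} and~\ref{thm:bptime}). The average of $L(\pi(v))$ over the vertices $v$ is then within an additive $2$ of the best possible. For comparison, consider $K_{c,c}$ with all the small IDs on one side. Next-modulo places every copy at a vertex of load $c$, whereas a locally optimal placement has all loads equal to $1$. The worst-case bound $c$ itself cannot be lowered, as explained at the end of Section~\ref{sec:bp}.

Both results carry over to the synchronous self-stabilizing setting (Theorem~\ref{thm:ss}). All our bounds concern the number of rounds for fixed $c$. Unlike the algorithms of \cite{BO}, ours use large messages and exponential local computation, and their running time contains a factor $2^{c^{O(c)}}$.

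{\bf Graphs with bounded independence:} The family includes unit disk graphs, claw-free graphs, and line graphs of hypergraphs of bounded rank. In such a line graph the edges are covered by cliques so that each vertex is in few of them. This property is called bounded diversity \cite{BEM}. When the cliques are given, an algorithm can work in a few phases in which each clique acts as a single processor. Kuhn, Maus and Weidner \cite{KMW} compute ruling sets in this way.

Bounded neighborhood independence does not provide such cliques. For example, take the complement of a triangle-free graph of large chromatic number, and add a vertex adjacent to all others. The neighborhood independence is $2$, but many cliques are needed to cover the neighborhood of the new vertex. We therefore replace cliques by clusters of constant diameter. Most of the work lies in finding suitable clusters in $O(\log^* n)$ rounds. We reduce this task to $c$ ruling set computations in auxiliary graphs. In each auxiliary graph, balls of radius $4$ have bounded independence number, although this may fail in $G$ already for radius $2$.

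\section{Distributed Neighborhood Cover Algorithm}\label{sec:cover}

A \emph{$t$-cover} of $G$ is a family $\cC$ of non-empty vertex sets, called \emph{clusters}, with the following properties.
\begin{enumerate}
\item[(C1)] Any two vertices of a cluster are at distance at most $10$ in $G$.
\item[(C2)] Every vertex belongs to at most $t$ clusters.
\item[(C3)] Every set $\Gamma[v]$ is contained in a union of at most $t$ clusters.
\end{enumerate}
In this section we compute a $t$-cover in which $t$ depends only on $c$.

For an independent set $U$ of size $k$, we call $\bigcap_{u\in U}\Gamma[u]$ the \emph{$k$-cell defined by $U$}. Every $\Gamma[v]$ is a $1$-cell, and every $(c+1)$-cell is empty. The algorithm has stages $k=1,\dots,c$. Stage $k$ starts with a family $\cC$ and a number $t$ that satisfy the following invariant.
\begin{quote}
$I(k,t)$: The family $\cC$ contains all singletons and satisfies (C1) and (C2). Every $\Gamma[v]$ is contained in a union of at most $t$ sets, each of which is a cluster or a $k$-cell.
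\end{quote}
The singletons satisfy $I(1,1)$, and a family that satisfies $I(c+1,t)$ is a $t$-cover.

Fix a stage $k$. All the definitions below refer to $\cC$ and $t$ as they are at the start of this stage. Put
\[
\theta=(ct)^8,\qquad \lambda=c\theta,\qquad m=2^c\theta .
\]
For $A\subseteq V$, let $\sigma(A)$ be the least number of sets, each a cluster or a $(k+1)$-cell, whose union contains $A$. The function $\sigma$ is finite, monotone and subadditive, and $\sigma(\emptyset)=0$. Sets with small $\sigma$ are already covered well enough for the next stage, so new clusters are needed only where $\sigma$ is large. Define
\[
D(A)=\{x\in V:\ \sigma(A\cap\Gamma[x])>\theta\}.
\]
The operator $D$ is monotone, and $D(A)\subseteq\Gamma[A]$. We write $D^j$ for its $j$-th iterate.

Let $B$ be a non-empty set that is contained in $\Gamma[v]$ for some $v$, and let
\[
e(B)=\theta+\max_{x\in B}\sigma(B\setminus\Gamma[x]).
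\]
We call $B$ a \emph{core} if $\sigma(B)>\lambda\, e(B)$. Thus a core is large and is almost a clique, when size is measured by $\sigma$. The \emph{core graph} $H$ has the cores as its vertices. Two distinct cores $B,B'$ are adjacent in $H$ if
\[
B\subseteq D^2(B')\quad\text{and}\quad B'\subseteq D^2(B).
\]
The stage computes a \emph{$2$-ruling set} $R$ of $H$, that is, an independent set such that every vertex of $H$ is within distance $2$ of it. Each $B\in R$ yields a new cluster $K_B$, the union of all cores within distance $2$ of $B$ in $H$. Algorithm~\ref{alg:cover} lists these steps.

\begin{algorithm}[H]
\caption{Neighborhood Cover}\label{alg:cover}
\begin{algorithmic}[1]
\Procedure{Cover}{$G,c$}
\State $\cC\gets\{\{v\}:v\in V\}$; \ $t\gets 1$
\For{$k=1,\dots,c$}
\State compute $\theta$, $\lambda$ and the core graph $H$ from $k$, $t$ and $\cC$
\State $R\gets$ a $2$-ruling set of $H$
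\State $\cC\gets\cC\cup\{K_B:B\in R\}$
\State $t\gets t+4^c\theta+2\theta\lambda^c$
\EndFor
\State \Return $\cC$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For the analysis, say that a core $B$ is \emph{attached} to a vertex $z$ if $\sigma(B\cap\Gamma[z])>c\,e(B)$. A core contained in $\Gamma[z]$ is attached to $z$. A core that contains $z$ is also attached to $z$, since then
\[
\sigma(B\cap\Gamma[z])\ge\sigma(B)-e(B)>(\lambda-1)e(B)\ge c\,e(B).
\]
As $e(B)\ge\theta$, this also shows that $B\subseteq D(B)$. By monotonicity, every core satisfies $B\subseteq D(B)\subseteq D^2(B)\subseteq\cdots$. Together with the definition of $H$, this gives
\begin{equation}\label{eq:ball}
\mathrm{dist}_H(B,B')\le j\quad\Longrightarrow\quad B'\subseteq D^{2j}(B).
\end{equation}
The next three lemmas assume $I(k,t)$.

\begin{lemma}\label{lem:attached}
Among any $2^c$ distinct cores attached to the same vertex $z$, two are adjacent in $H$.
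\end{lemma}
\begin{proof}
Suppose that no two are adjacent. Then each pair can be oriented as $B\to B'$ with $B\not\subseteq D^2(B')$. A tournament on $2^c$ vertices contains a transitive subtournament on $c+1$ vertices. (Repeatedly take a vertex of maximum out-degree and pass to its out-neighbors.) Hence there are cores $B_1,\dots,B_{c+1}$, all attached to $z$, with $B_i\not\subseteq D^2(B_j)$ whenever $i<j$. For such $i$ and $j$, pick $y\in B_i\setminus D^2(B_j)$. Then
\begin{equation}\label{eq:small}
\sigma(B_i\cap D(B_j))\le\sigma(D(B_j)\cap\Gamma[y])+\sigma(B_i\setminus\Gamma[y])\le e(B_i).
\end{equation}

For $i=1,\dots,c+1$ in turn, we choose a vertex
\[
x_i\in (B_i\cap\Gamma[z])\setminus\Big(\bigcup_{j<i}\Gamma[x_j]\ \cup\ \bigcup_{j>i}D(B_j)\Big).
\]
To see that this is possible, consider the $c$ excluded sets. For $j<i$ we have $x_j\notin D(B_i)$, and so $\sigma(B_i\cap\Gamma[x_j])\le\theta\le e(B_i)$. For $j>i$ we have \eqref{eq:small}. The excluded part of $B_i$ therefore has $\sigma$-value at most $c\,e(B_i)$, which is less than $\sigma(B_i\cap\Gamma[z])$.

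The vertices $x_1,\dots,x_{c+1}$ are distinct, pairwise non-adjacent, and lie in $\Gamma[z]$. This contradicts the bound on the neighborhood independence.
\end{proof}

\begin{lemma}\label{lem:growth}
An independent set of $H$ that lies in a ball of radius $4$ has at most $m$ members.
\end{lemma}
\begin{proof}
Let the core $B\subseteq\Gamma[v]$ be the center of the ball. We show that for $j=0,\dots,8$ there is a set $Z_j$ with
\[
D^j(B)\subseteq\Gamma[Z_j]\qquad\text{and}\qquad |Z_j|\le(ct)^j .
\]
Take $Z_0=\{v\}$, and suppose that $Z_j$ has been found for some $j\le7$. By $I(k,t)$, the set $D^j(B)$ is covered by at most $t(ct)^j\le\theta$ clusters and $k$-cells. Let $Z_{j+1}$ be the union of the independent sets that define these cells. Since $k\le c$, its size is at most $(ct)^{j+1}$.

Let $x\notin\Gamma[Z_{j+1}]$. If $U$ defines one of the cells, then $U\cup\{x\}$ is an independent set of size $k+1$. Hence the intersection of that cell with $\Gamma[x]$ is a $(k+1)$-cell. It follows that $\sigma(D^j(B)\cap\Gamma[x])\le\theta$, that is, $x\notin D^{j+1}(B)$. This proves the induction step.

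By \eqref{eq:ball}, every core $B'$ in the ball is contained in $\Gamma[Z_8]$. We have $|Z_8|\le\theta$ and $\sigma(B')>c\theta\,e(B')$. By subadditivity, $B'$ is attached to some vertex of $Z_8$. Lemma~\ref{lem:attached} now bounds the size of an independent set in the ball by $2^c|Z_8|\le m$.
\end{proof}

\begin{lemma}\label{lem:nocore}
If $A\subseteq\Gamma[v]$ and no subset of $A$ is a core, then $\sigma(A)\le2\theta\lambda^c$.
\end{lemma}
\begin{proof}
Let $b_0=0$ and $b_j=\lambda(\theta+b_{j-1})$. We prove by induction on $j$ that $\sigma(A)\le b_j$ if $G[A]$ has independence number at most $j$. This is clear for $A=\emptyset$, which includes the case $j=0$. Otherwise, for each $x\in A$, the set $A\setminus\Gamma[x]$ contains no core and has independence number at most $j-1$. Thus $e(A)\le\theta+b_{j-1}$. Since $A$ is not a core, $\sigma(A)\le\lambda\,e(A)\le b_j$. Finally, $G[A]$ has independence number at most $c$, and $b_c=\theta(\lambda+\dots+\lambda^c)\le2\theta\lambda^c$.
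\end{proof}

\begin{theorem}\label{thm:cover}
In a graph with neighborhood independence at most $c$, Algorithm~\ref{alg:cover} returns a $t$-cover with $t=2^{c^{O(c)}}$.
\end{theorem}
\begin{proof}
We show that stage $k$ turns $I(k,t)$ into $I(k+1,t')$, where $t'=t+4^c\theta+2\theta\lambda^c$.

Let $B\in R$, with $B\subseteq\Gamma[v]$. By \eqref{eq:ball}, $K_B\subseteq D^4(B)$. All of $K_B$ is therefore within distance $5$ of $v$, and (C1) holds.

Fix a vertex $z$. Let $R_z$ consist of the members of $R$ that are within distance $2$, in $H$, of some core attached to $z$. Choose a maximal independent set $J$ among the cores attached to $z$. By Lemma~\ref{lem:attached}, $|J|<2^c$. Every member of $R_z$ is within distance $3$ of $J$, and $R_z$ is independent. Lemma~\ref{lem:growth} gives $|R_z|\le2^cm=4^c\theta$.

If $z\in K_B$, then some core within distance $2$ of $B$ contains $z$. That core is attached to $z$, so $B\in R_z$. Hence $z$ joins at most $4^c\theta$ new clusters, and (C2) holds with $t'$.

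Every core contained in $\Gamma[z]$ is attached to $z$. Since $R$ is a $2$-ruling set, this core is contained in $K_B$ for some $B\in R_z$. Consequently, the set $\Gamma[z]\setminus\bigcup_{B\in R_z}K_B$ contains no core. By Lemma~\ref{lem:nocore}, it is covered by at most $2\theta\lambda^c$ old clusters and $(k+1)$-cells. This establishes $I(k+1,t')$.

After the last stage $\cC$ is a $t$-cover. Each stage replaces $t$ by $(ct)^{O(c)}$, so the final value is $2^{c^{O(c)}}$.
\end{proof}

It remains to compute the ruling sets. The next lemma adapts known techniques for graphs of bounded growth. The first half of its proof is a version of the algorithm of Schneider and Wattenhofer \cite{SW}. The second half is the extension step of \cite{KMNW}, in a form close to \cite[Lemma 2.1]{FGHMN}. We include the proof because Lemma~\ref{lem:growth} does not give polynomial growth, and because we need the dependence on $m$.

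\begin{lemma}\label{lem:ruling}
Let $H$ be any graph whose vertices have distinct labels from $\{0,\dots,q\}$, and in which no ball of radius $4$ contains more than $m$ independent vertices. Given $q$ and $m$, a $2$-ruling set of $H$ can be computed deterministically in $O(m\log^*q+m^3)$ rounds.
\end{lemma}
\begin{proof}
\emph{Thinning.} We first describe a procedure that selects a subset $S'$ of a given set $S\subseteq V(H)$. Let $A_0=S$, and let $\varphi_0$ be the labeling. Step $i=0,1,\dots$ does the following.
\begin{itemize}
\item $R_i$ is the set of $v\in A_i$ that have no neighbor in $A_i$ with a smaller value of $\varphi_i$.
\item $A_{i+1}$ is obtained from $A_i$ by deleting $R_i$ and all its neighbors.
\item Each $v\in A_{i+1}$ picks a neighbor $p_i(v)\in A_i$ that minimizes $\varphi_i$. It sets $\varphi_{i+1}(v)$ to be the most significant bit position in which $\varphi_i(v)$ and $\varphi_i(p_i(v))$ differ. (The least significant position is $0$.)
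\end{itemize}
Since $\varphi_i(p_i(v))<\varphi_i(v)$, the number $\varphi_i(v)$ has a $1$ in position $\varphi_{i+1}(v)$. In particular $\varphi_{i+1}(v)\le\log_2\varphi_i(v)$. A vertex of $A_i$ with label $0$ belongs to $R_i$, so $A_i$ is empty after $O(\log^*q)$ steps. Put $S'=\bigcup_iR_i$. Every vertex of $S$ is in $S'$ or adjacent to it.

We claim the following. \emph{Let $K$ be a component of $H[S']$ with at least two vertices, and let $v\in K$. Then some vertex $z$ within distance $2$ of $v$ in $H[S]$ is neither in $K$ nor adjacent to $K$.}

There are no edges between different sets $R_i$, and adjacent vertices of $R_i$ have equal values of $\varphi_i$. As $\varphi_0$ is injective, $K\subseteq R_i$ for some $i\ge1$, and $\varphi_i$ has a constant value $b$ on $K$. For $u\in A_{i-1}$ let $h(u)=\lfloor\varphi_{i-1}(u)/2^{b+1}\rfloor$. Every $u\in K$ satisfies $h(u)=h(p_{i-1}(u))$, so no neighbor of $u$ in $A_{i-1}$ has a smaller value of $h$. Thus $h$ is constant on $K$, and a vertex $z\in A_{i-1}$ with $h(z)<h(v)$ is neither in $K$ nor adjacent to $K$.

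Let $w=p_{i-1}(v)$. Since $v\in A_i$, we have $w\notin R_{i-1}$. If $w\notin A_i$, then $w$ has a neighbor $z\in R_{i-1}$. This vertex is neither in $A_i$ nor adjacent to $A_i$, as required. If $w\in A_i$, then $\varphi_i(w)\ge b$, because $v\in R_i$. Moreover $\varphi_i(w)\ne b$, because $\varphi_{i-1}(w)$ has a $0$ in position $b$. So $\varphi_i(w)>b$, and $z=p_{i-1}(w)$ satisfies $h(z)<h(w)=h(v)$. The claim follows.

Now let $S_0=V(H)$, and obtain $S_j$ by thinning $S_{j-1}$, for $j=1,\dots,m$. Suppose that some $v\in S_m$ has a neighbor in $S_m$. The claim supplies a vertex $z_j$ for each of the $m$ thinnings. The vertices $v,z_{j+1},\dots,z_m$ all lie in the component of $v$ in $H[S_j]$, so $z_j$ is distinct from them and not adjacent to them. This gives $m+1$ independent vertices within distance $2$ of $v$, a contradiction. Hence $S_m$ is independent, and every vertex is within distance $m$ of it.

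\emph{Extension.} Start with $R=S_m$, and repeat the following $m$ times. Each $x\in R$ chooses a maximal independent set $P_x$ among the vertices that are within distance $3$ of $x$ and at distance at least $2$ from $R$. Let $P=\bigcup_xP_x$. A neighbor of $y$ can lie in $P_x$ only if $x$ is within distance $4$ of $y$. There are at most $m$ such $x\in R$, and $|P_x|\le m$. So $H[P]$ has maximum degree at most $m^2$, and a maximal independent set of $H[P]$ can be found in $O(m^2+\log^*q)$ rounds \cite{BEK}. Add this set to $R$, which stays independent.

A vertex at distance exactly $3$ from the old set $R$ is in $P$ or adjacent to $P$. It is therefore within distance $2$ of the new set. Thus each repetition decreases the largest distance to $R$, as long as that distance exceeds $2$.
\end{proof}

\begin{theorem}\label{thm:covertime}
In a graph with neighborhood independence at most $c$, Algorithm~\ref{alg:cover} can be executed deterministically in $2^{c^{O(c)}}\log^*n$ rounds of the LOCAL model.
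\end{theorem}
\begin{proof}
Each vertex keeps the member lists of the clusters that contain it. The value $\sigma(A)$ is determined by the clusters that meet $A$ and by the subgraph induced by $\Gamma[A]$, since a cell that meets $A$ is defined by a subset of $\Gamma[A]$. Each core is simulated by its vertex of smallest ID. A core has diameter at most $2$ in $G$, and $D^2(B)$ lies within distance $2$ of $B$. Hence in $O(1)$ rounds every vertex learns the cores that it simulates and their neighbors in $H$. For the same reason, one round in $H$ costs $O(1)$ rounds in $G$.

Give the core $B$ the label $\sum_{v\in B}2^{ID(v)}$. The labels are distinct and are less than $q=2^{N+1}$, and $\log^*q=O(\log^*n)$. By Lemmas~\ref{lem:growth} and~\ref{lem:ruling}, the set $R$ is found in $O(m\log^*n+m^3)$ rounds. Announcing the new clusters takes $O(1)$ further rounds. There are $c$ stages, and $m=2^{c^{O(c)}}$ in all of them.
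\end{proof}

From now on, $t$ denotes the final value in Algorithm~\ref{alg:cover}. The computations of a cluster are carried out by its vertex of smallest ID. By (C1), a vertex that is in a cluster or adjacent to it can exchange messages with the cluster in $O(1)$ rounds.

\section{Locally Optimal Backup Placement based on Neighborhood Covers}\label{sec:bp}

Let $X,Y\subseteq V$ be two sets, which may overlap. An \emph{$(X,Y)$-assignment} is a set of pairs $(x,y)$ with $x\in X$ and $y\in Y\cap\Gamma(x)$, in which no two pairs share a first entry and no two pairs share a second entry. It is \emph{maximal} if no pair can be added. The placement algorithm uses the cover only through the following lemma.

\begin{lemma}\label{lem:assign}
Given a $t$-cover, a maximal $(X,Y)$-assignment can be computed in $O(t^2)$ rounds.
\end{lemma}
\begin{proof}
Each $x\in X$ lists at most $t$ clusters that meet $\Gamma[x]$ and together cover it. Each $y\in Y$ lists the clusters that contain it. A vertex in both sets plays the two roles separately. There is one phase for each $(i,j)\in\{1,\dots,t\}^2$. In this phase every unpaired $x\in X$ reports to the $i$-th cluster on its list, and every unpaired $y\in Y$ reports to the $j$-th cluster on its list, if these exist. Each cluster chooses a maximal assignment among the reports that it receives. In each role a vertex reports to at most one cluster, so these choices do not conflict.

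If $x\in X$ and $y\in Y$ are adjacent, then some cluster is on both of their lists. After the corresponding phase, at least one of them is paired.
\end{proof}

The algorithm inserts the vertices gradually and passes surplus load downward. This scheme is the token dropping method of Brandt, Keller, Rybicki, Suomela and Uitto \cite{BKRSU}. We schedule it so that the number of maximal assignments is independent of $\Delta$, and we use next-modulo to keep the loads at most $c$.

A vertex is \emph{waiting} until its copy is placed, and the \emph{clients} of $u$ are the vertices whose copies are currently at $u$. Every vertex $u$ has a \emph{level} $\ell(u)$, initially $0$, which never decreases. Its load is always $\ell(u)$ or $\ell(u)+1$, and in the second case $u$ is \emph{marked}. Let $\mu(v)=\min_{u\in\Gamma(v)}\ell(u)$. The state changes through three operations.
\begin{itemize}
\item \emph{Place:} a waiting vertex $v$ becomes a client of an unmarked neighbor of level $\mu(v)$, which becomes marked.
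\item \emph{Move:} a client $v$ of a marked vertex of level $j$ switches to an unmarked vertex of $\Gamma(v)$ of level $j-1$. The mark moves along with it.
\item \emph{Raise:} a marked vertex increases its level by $1$, and so becomes unmarked.
\end{itemize}
At the start, next-modulo gives every vertex $v$ a \emph{reserve} neighbor $\rho(v)$. By \cite[Theorem 2.1]{BO}, each $u$ is the reserve of at most $c$ vertices, and $u$ numbers these vertices from $1$. \emph{Batch $i$} consists of the vertices that receive the number $i$. Vertices of one batch have distinct reserves. Algorithm~\ref{alg:bp} inserts the batches one after another.

\begin{algorithm}[H]
\caption{Locally Optimal Backup Placement}\label{alg:bp}
\begin{algorithmic}[1]
\Procedure{Placement}{$G,c$}
\State compute a $t$-cover, the reserves and the batches
\For{$i=1,\dots,c$}
\For{$h=0,\dots,i-2$}
\For{$h+1$ repetitions}
\State $X\gets$ the waiting vertices of batch $i$; \ $Y\gets$ the vertices of level $h$
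\State place $x$ at $y$, for each pair $(x,y)$ of a maximal $(X,Y)$-assignment
\State \Call{Settle}{$h$}
\EndFor
\EndFor
\State place each waiting vertex $v$ of batch $i$ at $\rho(v)$
\State \Call{Settle}{$i-1$}
\EndFor
\EndProcedure
\Procedure{Settle}{$j$}
\For{$j$ repetitions}
\For{$r=1,\dots,c$}
\State $X\gets$ the $r$-th clients, in ID order, of the marked vertices of level $j$
\State $Y\gets$ the unmarked vertices of level $j-1$
\State move $x$ to $y$, for each pair $(x,y)$ of a maximal $(X,Y)$-assignment
\EndFor
\State \Call{Settle}{$j-1$}
\EndFor
\State raise all marked vertices of level $j$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We show that the algorithm maintains the invariant
\begin{equation}\label{eq:inv}
\ell(\pi(v))\le\mu(v)+1\qquad\text{for every placed vertex }v .
\end{equation}
Since $\mu$ never decreases, only a raise can violate it.

\begin{lemma}\label{lem:receive}
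As long as \eqref{eq:inv} has held, an unmarked vertex of level $h$ has received at most $h$ clients since it reached that level.
\end{lemma}
\begin{proof}
Suppose that $v$ arrives at $u$ while $\ell(u)=h$. Then $\mu(v)\ge h$. For a placement this holds by definition. For a move it follows from \eqref{eq:inv}, because $v$ comes from level $h+1$. So $v$ never again has a neighbor of level $h-1$, and it stays at $u$ as long as $\ell(u)=h$. An unmarked vertex of level $h$ has exactly $h$ clients, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:settle}
Let $0\le j\le c-1$. Suppose that \textsc{Settle}$(j)$ is called when \eqref{eq:inv} holds and no vertex of level less than $j$ is marked. Then the call preserves \eqref{eq:inv}. It changes the levels and client sets only of vertices whose level was at most $j$. When it ends, these vertices are unmarked and have level at most $j+1$.
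\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ the call only raises vertices to level $1$, which cannot violate \eqref{eq:inv}.

Let $j\ge1$. The loop over $r$ creates marks only at level $j-1$. Hence each recursive call satisfies the hypothesis of the lemma, and it removes these marks. It remains to check that the final raises preserve \eqref{eq:inv}.

Let $s$ be a vertex of level $j$ that is marked after the last repetition, and let $v$ be a client of $s$. No mark is created at level $j$ during the call. So $s$ was marked throughout, and had the same $j+1\le c$ clients. By \eqref{eq:inv}, $\mu(v)\ge j-1$ throughout the call.

Suppose that $v$ still has a neighbor $u$ of level $j-1$. Then $u$ had this level throughout, and was unmarked at the start of each repetition. In each repetition $v$ belonged to $X$ for one value of $r$, and was not paired. By maximality, $u$ received a client in that repetition, either for this value of $r$ or for an earlier one. So $u$ received $j$ clients at level $j-1$. But $u$ is unmarked after the last recursive call, which contradicts Lemma~\ref{lem:receive}. Hence $\mu(v)\ge j$, and $s$ may be raised to level $j+1$.
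\end{proof}

\begin{theorem}\label{thm:bp}
Let $G$ have neighborhood independence at most $c$ and no isolated vertices. Then Algorithm~\ref{alg:bp} computes a locally optimal backup placement $\pi$ in which every load is at most $c$. Moreover, every placement $\pi^*$, with loads $L^*$, satisfies
\[
\frac1n\sum_{v\in V}L(\pi(v))\ \le\ \frac1n\sum_{v\in V}L^*(\pi^*(v))+2 .
\]
\end{theorem}
\begin{proof}
We show by induction that when batch $i$ begins, \eqref{eq:inv} holds, no vertex is marked, and all levels are at most $i-1$. This is clear for $i=1$.

Within batch $i$, we claim that every waiting vertex $v$ of the batch has $\mu(v)\ge h$ when iteration $h$ begins. This is trivial for $h=0$. If it holds for $h$, then the placements of iteration $h$ are legal. By Lemma~\ref{lem:settle}, each repetition ends with \eqref{eq:inv} intact, with no marks, and with all levels at most $i-1$, since $h+1\le i-1$. Suppose that after the iteration $v$ is still waiting and has a neighbor $u$ of level $h$. Then $u$ had this level throughout the iteration. By maximality, it received a client in each of the $h+1$ repetitions. This contradicts Lemma~\ref{lem:receive}, so $\mu(v)\ge h+1$.

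After the loop over $h$, all neighbors of the waiting vertices of the batch therefore have level exactly $i-1$. The reserves of these waiting vertices are distinct and unmarked, so the placements at the reserves are legal. By Lemma~\ref{lem:settle}, the call \textsc{Settle}$(i-1)$ restores the induction hypothesis for $i+1$.

After batch $c$, every vertex is placed, and $L(u)=\ell(u)\le c$ for all $u$. Invariant \eqref{eq:inv} now says that $\pi$ is locally optimal.

The last assertion is a standard consequence of local optimality (compare \cite{CHSW}). Let $Q=\sum_vL(\pi(v))=\sum_uL(u)^2$, and define $Q^*$ in the same way for $\pi^*$. Then
\[
Q\le\sum_v\big(L(\pi^*(v))+1\big)=\sum_uL(u)L^*(u)+n\le\frac{Q+Q^*}{2}+n,
\]
and so $Q\le Q^*+2n$.
\end{proof}

\begin{theorem}\label{thm:bptime}
Under the same assumptions, Algorithm~\ref{alg:bp} runs in $2^{c^{O(c)}}\log^*n$ rounds of the LOCAL model.
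\end{theorem}
\begin{proof}
The number $a_j$ of maximal assignments computed by \textsc{Settle}$(j)$ satisfies $a_0=0$ and $a_j=j(c+a_{j-1})$. The whole algorithm therefore computes $c^{O(c)}$ of them, on a schedule that depends only on $c$. The bound follows from Lemma~\ref{lem:assign} and Theorems~\ref{thm:cover} and~\ref{thm:covertime}.
\end{proof}

The load bound $c$ is attained by the star $K_{1,c}$. For fixed $c\ge3$, a deterministic algorithm with $o(\log n)$ rounds cannot guarantee load $c-1$ even on graphs that admit it. To see this, subdivide every edge of a $c$-regular graph. The result has neighborhood independence $c$, and the choices of the new vertices orient the original edges. A balanced orientation gives loads at most $\lceil c/2\rceil\le c-1$. Conversely, any placement with loads at most $c-1$ gives an orientation without sinks. Computing such an orientation deterministically takes $\Omega(\log n)$ rounds \cite{BFH,CKP}.

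\section{Maximal Matching and Maximum Matching Approximation based on Neighborhood Covers}\label{sec:mm}

Call a vertex \emph{free} if the current matching does not cover it. Our matching algorithm lets every vertex try its clusters one at a time, for as long as it is free. Each cluster matches the vertices that try it at the same time. We show that afterwards the free vertices induce a graph of constant degree. On that graph we run the algorithm of Panconesi and Rizzi \cite{PR}, which finds a maximal matching of a graph of maximum degree $d$ in $O(d+\log^*n)$ rounds.

\begin{algorithm}[H]
\caption{Maximal Matching}\label{alg:mm}
\begin{algorithmic}[1]
\Procedure{Maximal-Matching}{$G,c$}
\State compute a $t$-cover; each vertex numbers the clusters that contain it
\State $M\gets\emptyset$
\For{$i=1,\dots,t$}
\State each free vertex reports to its $i$-th cluster, if it has one
\State each cluster adds to $M$ a maximal matching of the graph induced by its reporters
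\EndFor
\State add to $M$ a maximal matching of the graph induced by the free vertices, using \cite{PR}
\State \Return $M$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:degree}
After the loop of Algorithm~\ref{alg:mm}, the set $M$ is a matching, and every vertex has at most $ct^2$ free neighbors.
\end{lemma}
\begin{proof}
In each iteration, different clusters work on disjoint sets of free vertices. So $M$ is a matching.

Consider the vertices of a cluster $K$ that are free after the loop. By (C2), each of them reported to $K$ in some iteration. Those that reported in the same iteration are pairwise non-adjacent, since $K$ chose a maximal matching. Thus the free vertices of $K$ form a union of $t$ independent sets, and any vertex $v$ is adjacent to at most $ct$ of them. By (C3), $\Gamma(v)$ is covered by at most $t$ clusters.
\end{proof}

\begin{theorem}\label{thm:mm}
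In a graph with neighborhood independence at most $c$, Algorithm~\ref{alg:mm} deterministically computes a maximal matching in $2^{c^{O(c)}}\log^*n$ rounds of the LOCAL model. For constant $c$ this is $O(\log^*n)$.
\end{theorem}
\begin{proof}
The last step leaves no edge with two free endpoints, so $M$ is maximal. The time for computing the cover is given by Theorem~\ref{thm:covertime}. The loop takes $O(t)$ rounds. By Lemma~\ref{lem:degree}, the last step takes $O(ct^2+\log^*n)$ rounds. Finally, $t=2^{c^{O(c)}}$ by Theorem~\ref{thm:cover}.
\end{proof}

A maximal matching is a $2$-approximation of a maximum matching. To obtain a better ratio, we first compute a large matching in a sparse subgraph and then complete it. Let $\nu(F)$ denote the size of a maximum matching of a graph $F$. For an integer $r\ge1$, let each vertex $v$ select its first $\min\{r,\deg(v)\}$ neighbors after itself in the cyclic order of IDs, as in \cite{OB}. Let $G_r$ be the spanning subgraph formed by the selected edges. The next lemma shows that $G_r$ can replace the random sparsifier of \cite{MS}. Its degree bound is essentially \cite[Theorem 1]{OB}.

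\begin{lemma}\label{lem:sparse}
If $G$ has neighborhood independence at most $c$, then $G_r$ has maximum degree at most $(c+1)r$, and $\nu(G)\le\big(1+\frac{3c+2}{r}\big)\nu(G_r)$.
\end{lemma}
\begin{proof}
We may assume that $G$ has no isolated vertices. Order the vertices that select $u$ by their forward cyclic distance to $u$. Each of them selects all its neighbors that are closer to $u$ in this order. This has two consequences.
\begin{enumerate}
\item[(a)] If two vertices that select $u$ are adjacent in $G$, then they are adjacent in $G_r$.
\item[(b)] Each vertex that selects $u$ is adjacent to at most $r-1$ closer ones. So the vertices that select $u$ can be properly colored with $r$ colors, and there are at most $cr$ of them.
\end{enumerate}
The degree bound follows from (b).

Write $\nu'=\nu(G_r)$, and fix a maximum matching of $G_r$. The first selection of a free vertex is matched. By (b) with $r=1$, a vertex is the first selection of at most $c$ vertices. Hence $n\le2(c+1)\nu'$.

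The Tutte--Berge formula \cite{Berge} states that every graph $F$ on $V$ satisfies
\[
n-2\nu(F)=\max_{S\subseteq V}\big(\odd(F-S)-|S|\big),
\]
where $\odd$ counts the components of odd order. Let $S$ attain the maximum for $G_r$. Since $\odd(G_r-S)\le n-|S|$, we have $|S|\le\nu'$.

Call a component of $G_r-S$ \emph{bad} if its vertex set is not that of a component of $G-S$. A bad component contains an endpoint of an edge that was not selected, and this endpoint selects exactly $r$ vertices. At most $2n/r$ components have more than $r/2$ vertices. Every other bad component selects at least $r/2$ distinct vertices of $S$. By (a), a vertex of $S$ is selected from at most $c$ different components. So there are at most $(2n+2c|S|)/r$ bad components. Applying the formula to $G$, with the same set $S$, we get
\[
n-2\nu(G)\ \ge\ \odd(G_r-S)-|S|-\frac{2n+2c|S|}{r}\ =\ n-2\nu'-\frac{2n+2c|S|}{r}.
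\]
Therefore $\nu(G)\le\nu'+(n+c|S|)/r\le\nu'+(3c+2)\nu'/r$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $0<\epsilon\le1$, and let $G$ have neighborhood independence at most $c$. A maximal matching $M$ with $\nu(G)\le(1+\epsilon)|M|$ can be computed deterministically in
\[
(c/\epsilon)^{O(1/\epsilon)}+\big(2^{c^{O(c)}}+O(\epsilon^{-2})\big)\log^*n
\]
rounds of the LOCAL model. For constant $c$ and $\epsilon$ this is $O(\log^*n)$.
\end{theorem}
\begin{proof}
Even, Medina and Ron \cite{EMR} give a deterministic algorithm that, in a graph $F$ of maximum degree $d$, finds a matching of size at least $(1-\delta)\nu(F)$ in $d^{O(1/\delta)}+O(\delta^{-2})\log^*n$ rounds. Run it on $G_r$, with $r=\lceil4(3c+2)/\epsilon\rceil$ and $\delta=\epsilon/4$. By Lemma~\ref{lem:sparse}, the resulting matching $M_0$ satisfies
\[
\nu(G)\le\frac{1+\epsilon/4}{1-\epsilon/4}\,|M_0|\le(1+\epsilon)|M_0|.
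\]
The vertices left free by $M_0$ induce a subgraph of $G$ whose neighborhood independence is at most $c$. Compute a maximal matching of this subgraph by Theorem~\ref{thm:mm}, and add it to $M_0$.
\end{proof}

\section{Self-stabilizing Matching and Backup Placement in Graphs of Bounded Neighborhood Independence}\label{sec:ss}

We use the synchronous fault model of \cite[Section 4]{BO}. An adversary may overwrite the working memory of all processors, but not their read-only memory. The stabilization time is the number of fault-free rounds after which the output is correct and remains so. We assume that the read-only memory holds the parameters $N$, $c$ and $\epsilon$, in addition to the ID. In \cite{BO}, the placement algorithm needs only the ID there, and it is used to derive a $(c+1)$-approximate matching that stabilizes in $O(n)$ rounds.

Our algorithms are deterministic, and they run for a number of rounds $T$ that is determined by the stored parameters. The standard transformation of \cite{AV,LSW} therefore applies. Every vertex keeps a table of its states $s_0,\dots,s_T$ in an execution of the algorithm. In every round it sends the table to its neighbors and resets $s_0$ from its read-only memory. It then recomputes each $s_i$, for $i\ge1$, from its own entry $s_{i-1}$ and those of its neighbors. The output is read from $s_T$.

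\begin{theorem}\label{thm:ss}
Let $c$ and $\epsilon>0$ be constants. Consider a synchronous network with neighborhood independence at most $c$, with no isolated vertices, with unbounded messages and memory, and with $N$, $c$, $\epsilon$ and the IDs in read-only memory. There is a deterministic self-stabilizing algorithm that, within $O(\log^*n)$ rounds, stabilizes to a maximal matching that is a $(1+\epsilon)$-approximation, and to a locally optimal backup placement with all loads at most $c$.
\end{theorem}
\begin{proof}
By induction on $i$, after $i+1$ fault-free rounds the entries $s_0,\dots,s_i$ of all vertices agree with the fault-free execution, and they continue to agree in later fault-free rounds. So the outputs are correct and fixed after $T+1$ rounds. Theorems~\ref{thm:bp}, \ref{thm:bptime} and~\ref{thm:approx} give the stated guarantees with $T=O(\log^*n)$.
\end{proof}

\end{document}
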